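\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cut}{cut}

\title{Training Sinkhorn Layers Without Gradient Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backward pass of a Sinkhorn layer iterates a Markov kernel, and a short backward pass is usually justified by assuming that this kernel mixes quickly. Learned scores can make mixing arbitrarily slow on every doubly stochastic mask. We prove that training does not need it. If the column potential and its adjoint are carried from each training step to the next, then one forward cycle and one backward cycle per step track the exact plan and the exact gradient. The total squared error is bounded by a constant plus the total squared movement of the layer's inputs. The constants are polynomial in the inverse of the smallest column marginal and do not depend on the mask, the size of the scores, or a spectral gap. For smooth losses, one-cycle training therefore attains the $O(1/T)$ stationarity rate of exact gradient descent, and the $O(1/\sqrt T)$ rate when the loss is sampled. For generic linear costs it converges to the optimal plan on dense masks with any marginals and on regular doubly stochastic masks, even when the kernel tends to the identity. Mixing is also not sufficient if the adjoint is reset. We give one layer with Dobrushin coefficient at most $1/3$, and one linear cost, for which a restarted backward pass of any fixed depth never converges to the optimal plan and can converge to the worst one. The main tool is a polytope of zero-sum vectors that is invariant under all Sinkhorn adjoint recursions at once.
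\end{abstract}

\section{Introduction}

A Sinkhorn layer turns scores on a mask into a matrix with prescribed row and column sums. Such layers are used to learn permutations, balanced attention weights, and residual mixing matrices \cite{mena,sander,mhc}. Their exact gradient requires a linear solve, which in practice is replaced by a few backward cycles. The basic question is how many cycles training needs.

Forde \cite{forde-topology} approaches this question through the Markov kernel $M=C^\top R$ that propagates adjoints. Its Dobrushin coefficient $\tau(M)$ bounds the truncation error, and $\tau(M)$ is bounded away from one over all scores exactly when every face of the transportation polytope has pairwise two-hop column overlap. This criterion excludes the main use case. A doubly stochastic polytope has permutations as vertices, where $M=I$, and a linear loss drives training toward such a vertex. The truncation bound becomes empty just as training succeeds.

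We show that the deciding factor is whether the adjoint is reset between training steps. If it is reset, no fixed depth is safe, even on a rapidly mixing layer. If it is kept, depth one is enough on every mask. The reason is that the same edge weights control both relaxation and disturbance. A weak cut removes error slowly, but a change in the scores can push only a proportionally small amount of error across it. Figure~\ref{fig:algorithm} shows the method.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
Keep $v,\mu\in\R^n$. Choose $v_0$ so that $c_0=b$, and set $\mu_0=0$. At training step $k$:
\begin{align}
\text{forward:}\quad & P_k=P[S_k+v_k],\qquad c_k=\col P_k, & v_{k+1}&=v_k-\log(c_k/b),\label{eq:forward}\\
\text{backward:}\quad & g_k=J_{P_k}(G_k-\mu_k/c_k), & \mu_{k+1}&=\mu_k+\col g_k.\label{eq:backward}
\end{align}
\end{minipage}}
\caption{\textbf{The carried Sinkhorn layer.} It receives scores $S_k$ and returns $P_k$, then receives an upstream gradient $G_k$ and returns $g_k$. Here $P[\cdot]$ is the masked row softmax, $J$ is its Jacobian, $\col$ takes column sums, and $b$ is the target column marginal.}
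\label{fig:algorithm}
\end{figure}

\paragraph{Contributions.}
There are four results.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Score-uniform tracking (Section~\ref{sec:tracking}).} The carried layer tracks the exact plan and gradient along every slowly moving sequence of scores, bounded or not.
\item \textbf{One-cycle training (Section~\ref{sec:smooth}).} On every mask, it attains the standard nonconvex rates of exact deterministic and stochastic gradient descent. The deterministic result extends to stacks of layers.
\item \textbf{Convergence to the optimal plan (Section~\ref{sec:global}).} On dense and regular masks, one-cycle training solves every generic linear transport problem from every initial score matrix.
\item \textbf{Failure of restarted backward passes (Section~\ref{sec:restart}).} Their worst-case bias at depth $K$ is either exponentially small or of order $1/K$, according to a face condition. Even in the first case, training can fail at every depth.
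\end{enumerate}

\paragraph{Scope.}
The mask and marginals are fixed. The same layer instance must be revisited during training. This holds for a learned matrix shared by all inputs, and for full-batch training with two stored vectors per example. The potentials are balanced once, at initialization.

\paragraph{Relation to prior work.}
Sinkhorn derivatives at fixed scores are studied in \cite{luise,eisenberger,pauwels}. Forde \cite{forde-blockwise,forde-topology} bounds the bias of short backward passes under contraction hypotheses, and \cite{li} studies truncated Sinkhorn in hyper-connections. Carrying an adjoint is an old idea, known as piggyback differentiation \cite{griewank}. It underlies the single-loop bilevel methods of \cite{arbel,dagreou,ji}, which are the closest earlier results. Those analyses assume a uniformly strongly convex inner problem, and their step sizes vanish with its modulus. For a doubly stochastic layer that modulus can be exponentially small in the scores, and it has no positive lower bound along training. What is new here is a guarantee with no such hypothesis. Bias from restarting is known for general bilevel problems \cite{shaban,ji}. One forward cycle per step appears in \cite{ipot,ballu}, where the layer is not differentiated.

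Our forward potential is the one used in \cite{altschuler}. The bound on weighted projections in Lemma~\ref{lem:flows} is the network case of a theorem of Stewart and Todd \cite{stewart,todd}. Lemma~\ref{lem:invariant} uses the concave profiles and level sets of Lov\'asz--Simonovits and Morris--Peres \cite{lovasz,morris}, here to absorb a forcing term. Theorem~\ref{thm:global} parallels global convergence results for softmax \cite{agarwal,mei}. Its proof borrows the comparison of log-loss with margin from \cite{lyu} and the finite-length argument of \L ojasiewicz.

\section{How a Carried Adjoint Moves}
\label{sec:calculus}

Fix a mask $\Omega\subseteq[m]\times[n]$ with $n\ge2$, and positive marginals $a,b$ of total mass one. Let $\Pi$ be the polytope of nonnegative matrices on $\Omega$ with these marginals, and put
\[
N=1/\min_j b_j\ \ge n .
\]
Uniform column marginals give $N=n$. Divisions and logarithms act entrywise, and $\odot$ is the entrywise product. A vector $y\in\R^n$ is identified with the matrix $(i,j)\mapsto y_j$, and $y(I)=\sum_{j\in I}y_j$. We write $\lesssim$ and $O(\cdot)$ for bounds up to absolute constants, unless other dependence is stated. Table~\ref{tab:notation} lists the remaining notation.

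\begin{table}[t]
\centering\small
\caption{\textbf{Notation.} The matrix $Q$ is positive on $\Omega$ and has total mass one.}
\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$P[X]$ & Row softmax: $P[X]_{ij}=a_ie^{X_{ij}}/\sum_{l:(i,l)\in\Omega}e^{X_{il}}$\\
$P^\star(S)$ & Exact Sinkhorn plan for the scores $S$\\
$J_Q,\ H_Q$ & Jacobians of the row softmax and of the exact layer\\
$R_Q,\ C_Q$ & $Q$ with its rows, respectively columns, normalized to sum to one\\
$M_Q=C_Q^\top R_Q$ & Two-step Markov kernel on columns\\
$\tau(M)$ & Dobrushin coefficient $\frac12\max_{j,l}\|M_{j\cdot}-M_{l\cdot}\|_1$\\
$\cV_T(S)$ & Squared movement $\sum_{k<T}\|S_{k+1}-S_k\|_\infty^2$ of a sequence\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}[Strict feasibility]
\label{ass:feasible}
Some plan in $\Pi$ is positive on all of $\Omega$.
\end{assumption}

This assumption holds throughout. Call a matrix on $\Omega$ \emph{additive} if it has the form $x_i+y_j$, and a \emph{circulation} if its row and column sums vanish. These two spaces are orthogonal complements. The Sinkhorn plan $P^\star(S)$ is the unique positive $P\in\Pi$ with $\log P-S$ additive, and it is smooth in $S$.

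\subsection{Exact and Carried Gradients}

In the weighted space $L^2(Q)$, let $T_QZ$ be the residual of $Z$ after orthogonal projection onto the additive matrices. Let $T^r_QZ$ be the residual after projection onto functions of the row alone. Define the symmetric operators
\[
H_QZ=Q\odot T_QZ,\qquad J_QZ=Q\odot T^r_QZ .
\]
Then $H_QZ$ is the unique circulation of the form $Q\odot(Z-\text{additive})$. Differentiating the conditions that define $P^\star$ therefore gives $DP^\star(S)=H_{P^\star(S)}$. Likewise $DP[X]=J_{P[X]}$. The exact counterparts of the outputs in Figure~\ref{fig:algorithm} are
\[
P_k^\star=P^\star(S_k),\qquad g_k^\star=H_{P_k^\star}G_k .
\]
If $c=\col Q$, direct multiplication gives $\col J_Q(\mu/c)=(I-M_Q^\top)\mu$. Hence \eqref{eq:backward} reads
\begin{equation}
\label{eq:recurrence}
\mu_{k+1}=M_{P_k}^\top\mu_k+\col J_{P_k}G_k .
\end{equation}
This is the zero-sum adjoint recurrence of \cite{forde-topology}, advanced once per training step and never reset.

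\subsection{Bounds That Do Not Depend on the Edge Weights}

\begin{lemma}[Flow bounds]
\label{lem:flows}
Let $Q,Q'$ be positive on $\Omega$ with total mass one.
\begin{enumerate}[leftmargin=1.5em]
\item $\|T_QZ\|_\infty\le2n\|Z\|_\infty$, and $\|H_QZ\|_1,\|J_QZ\|_1\le\|Z\|_\infty$.
\item If $f$ has zero row sums and the sign pattern of an additive matrix, then $\|f\|_1\le n\|\col f\|_1$.
\item We have $\ip{Z'}{(H_Q-H_{Q'})Z}=\sum_{e\in\Omega}(Q-Q')_e(T_{Q'}Z')_e(T_QZ)_e$, and the same identity holds for $J$ and $T^r$. In particular $\|(H_Q-H_{Q'})Z\|_1\le4n^2\|Q-Q'\|_1\|Z\|_\infty$.
\end{enumerate}
\end{lemma}

Part (2) turns a small marginal residual into a small error in the plan or gradient, even when the potentials are far from their exact values. The proof is in Appendix~\ref{app:calculus}.

\section{From an Invariant Polytope to Score-Uniform Tracking}
\label{sec:tracking}

\subsection{The Invariant Polytope}

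Without contraction, the triangle inequality allows the solution of \eqref{eq:recurrence} to grow linearly in $k$. To rule this out, we compare the source and the kernel one cut at a time. For $I\subseteq[n]$ and $\lambda\ge0$, define
\begin{gather*}
\cut_Q(I)=\sum_i(Q\one)_i\,\phi_i(1-\phi_i),\qquad \phi=R_Q\one_I,\\
\cK(\lambda)=\bigl\{\mu\in\R^n:\ \one^\top\mu=0,\ \ \mu(I)\le\lambda\,b(I)(1-b(I))\ \text{for all } I\subseteq[n]\bigr\}.
\end{gather*}
Taking singletons and their complements shows that $\|\mu/b\|_\infty\le\lambda$ on $\cK(\lambda)$.

\begin{lemma}[Invariant polytope]
\label{lem:invariant}
Let $Q$ be positive on $\Omega$ with total mass one, and suppose $\|b/\col Q-\one\|_\infty\le1/(6N)$. Let $\xi$ be a zero-sum vector with $\xi(I)\le\frac{\lambda}{2N}\cut_Q(I)$ for all $I$. Then $\mu\in\cK(\lambda)$ implies $M_Q^\top\mu+\xi\in\cK(\lambda)$.
\end{lemma}

The polytope does not depend on $Q$, so the plan may change at every step.

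\subsection{The Tracking Theorem}

\begin{theorem}[Tracking without mixing]
\label{thm:tracking}
Run \eqref{eq:forward}--\eqref{eq:backward} on any sequences with $\|G_k\|_\infty\le1$ and $\|S_{k+1}-S_k\|_\infty\le s\le1/(42N^2)$. The following hold for all $k\ge0$ and $T\ge1$.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Stability.} $\|c_k/b-\one\|_\infty\le6Ns$, $\ \|P_k-P_k^\star\|_1\le6N^2s$, and $\|\mu_k/b\|_\infty\le4N$.
\item \textbf{Total squared error.}
\[
\sum_{k=0}^T\|P_k-P_k^\star\|_1^2\le6N^4\cV_T(S),\qquad
\sum_{k=0}^T\|g_k-g_k^\star\|_1^2\lesssim N^2+N^{10}\cV_T(S)+N^4\cV_T(G).
\]
\item \textbf{Arbitrarily varying upstream gradients.} For every sequence with $\|U_k\|_\infty\le1$,
\[
\Bigl|\sum_{k<T}\ip{U_k}{g_k-g_k^\star}\Bigr|\lesssim N^2+\sqrt{T\bigl(N^2+N^{10}\cV_T(S)+N^4\cV_T(U)\bigr)} .
\]
\end{enumerate}
\end{theorem}

The statements are deterministic, so the inputs may depend on earlier outputs. Part (3) does not involve the movement of $G_k$, which is what permits minibatch noise.

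\begin{proof}[Proof sketch]
The marginal residual $c_k-b$ obeys an exact recurrence of the same form as the adjoint, so Lemma~\ref{lem:invariant} gives (1). For (2), use the optimality gaps of the forward and backward problems as potentials. One cycle lowers each gap by a squared residual. Moving the inputs raises it by at most the movement times the residual, plus the squared movement. This last estimate uses Lemma~\ref{lem:flows} and the bound on $\mu_k$. The gaps then telescope, and they never need to contract. Part (3) follows from (2), applied to $U$, by symmetry of $J$ and summation by parts. The full proof is in Appendix~\ref{app:tracking}.
\end{proof}

\section{Training with One Cycle per Step}
\label{sec:training}

\subsection{Smooth Losses on Arbitrary Masks}
\label{sec:smooth}

Let the scores be $S(\theta)$ for $\theta\in\R^d$. The objective is $L(\theta)=f(\theta,P^\star(S(\theta)))$, defined through the exact layer.

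\begin{assumption}[Smooth model and loss]
\label{ass:smooth}
The derivative $DS$ is bounded by one and is $1$-Lipschitz, in the operator norm from $\ell^2$ to $\ell^\infty$. For nonnegative $P$ of total mass one, $\|\nabla_\theta f\|_2\le1$ and $\|\nabla_Pf\|_\infty\le1$. In these norms, both gradients are $1$-Lipschitz with respect to $\|\theta\|_2+\|P\|_1$. Finally, $\Delta=L(\theta_0)-\inf L<\infty$.
\end{assumption}

Other finite bounds reduce to these by rescaling $\theta$ and $f$. The scores themselves may be unbounded. \emph{One-cycle training} runs the carried layer with
\[
S_k=S(\theta_k),\qquad G_k=\nabla_Pf(\theta_k,P_k),\qquad
\theta_{k+1}=\theta_k-\eta d_k,\qquad d_k=\nabla_\theta f(\theta_k,P_k)+DS(\theta_k)^\top g_k .
\]

\begin{theorem}[One cycle attains the exact-gradient rates]
\label{thm:training}
There is an absolute constant $\kappa>0$ such that the following hold under Assumptions~\ref{ass:feasible} and~\ref{ass:smooth}.
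\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Deterministic losses.} If $0<\eta\le\kappa N^{-5}$, then
\[
\sum_{k=0}^\infty\Bigl(\|\nabla L(\theta_k)\|_2^2+\tfrac12\|d_k\|_2^2\Bigr)\le\frac{2\Delta}{\eta}+O(N^2).
\]
\item \textbf{Sampled losses.} Suppose step $k$ uses an independent copy of a random loss $f$, every realization of which obeys the derivative bounds above. Put $L(\theta)=\mathbb Ef(\theta,P^\star(S(\theta)))$. With $\eta=\kappa N^{-3}T^{-1/2}$,
\[
\frac1T\sum_{k<T}\mathbb E\|\nabla L(\theta_k)\|_2^2\lesssim\frac{N^3(1+\Delta)}{\sqrt T}.
\]
\end{enumerate}
\end{theorem}

The term $2\Delta/\eta$ is the usual bound for gradient descent with exact solves. At these step sizes, replacing both solves by one cycle costs an additive $O(N^2)$ over the whole run.

\begin{corollary}[Multi-layer networks]
\label{cor:stack}
Consider finitely many layers with scores $S^j(\theta,P^1,\dots,P^{j-1})$ and a loss $f(\theta,P^1,P^2,\dots)$. Suppose these maps have bounded Lipschitz derivatives and $\Delta<\infty$. Replace each layer, in both passes, by a carried layer. Then for $0<\eta\le\eta_0$,
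\[
\sum_k\|\nabla L(\theta_k)\|_2^2\le2\Delta/\eta+C_0 .
\]
The constants $\eta_0>0$ and $C_0$ depend only on the number of layers, their values of $N$, and the derivative bounds.
\end{corollary}

\subsection{Linear Costs on Dense and Regular Masks}
\label{sec:global}

Score gradients vanish near every vertex of $\Pi$, so a small gradient does not certify optimality. The next theorem shows that the carried gradient stays accurate enough, relative to its own vanishing size, to select the right vertex. Call a cost $G$ \emph{generic} if $\ip G\cdot$ is not constant on any one-dimensional face of $\Pi$. Almost every cost is generic.

\begin{theorem}[Convergence to the optimal plan]
\label{thm:global}
Suppose that for every vertex $V$ of $\Pi$, with zero set $O=\{e\in\Omega:V_e=0\}$, the Euclidean projection of $\one_O$ onto the circulations is positive on $O$. This holds for
\begin{enumerate}[leftmargin=1.5em]
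\item the dense mask $[m]\times[n]$ with arbitrary marginals, and
\item every regular $n\times n$ mask with uniform marginals, including circular bands and regular expanders.
\end{enumerate}
Then there is $\eta_0(\Omega,a,b)>0$ with the following property. For every generic $G$ with $\|G\|_\infty\le1$, every $S_0$, and every $0<\eta\le\eta_0$, the iteration $S_{k+1}=S_k-\eta g_k$ with $G_k=G$ makes $P_k$ and $P_k^\star$ converge to the minimizer of $\ip G\cdot$ on $\Pi$. The optimality gap of $P_k^\star$ is $O(1/k)$, with a constant that depends on the run.
\end{theorem}

In case (2) the limit is a scaled permutation, so $M_{P_k}\to I$ and $\tau(M_{P_k})\to1$. The proofs for this section are in Appendix~\ref{app:training}.

\section{Restarted Backward Passes and Computational Cost}
\label{sec:restart}

\subsection{A Face Dichotomy for the Restart Bias}

The \emph{restarted} method of depth $K$ computes $P=P^\star(S)$ exactly at each training step. It then runs \eqref{eq:recurrence} from zero for $K$ steps and returns
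\[
g^{(K)}=J_P(G-\mu^{(K)}/b),\qquad \mu^{(K)}=\sum_{t<K}(M_P^\top)^t\col J_PG .
\]
This is the Neumann truncation of \cite[Theorem~1]{forde-topology}. It equals backpropagation through $K$ cycles and a final row normalization, started from the detached fixed point. Let $\beta_K$ be the supremum of $\|g^{(K)}-H_PG\|_1$ over all $S$ and all $\|G\|_\infty\le1$.

\begin{proposition}[Worst-case restart bias]
\label{prop:bias}
Let $\Omega$ be connected. If every nonempty face of $\Pi$ has connected support, then $\beta_K\le4N^2\varrho^K$ for some $\varrho<1$. Otherwise $1/(4NK)\le\beta_K\le4N^2/K$ for all large $K$.
\end{proposition}

Doubly stochastic layers fall in the second case. Layers with score-uniform Dobrushin contraction fall in the first. Even there, the bias can dominate a gradient that tends to zero.

\begin{theorem}[No fixed restart depth suffices]
\label{thm:restart}
Take the dense $2\times2$ mask with
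\[
a=(\tfrac34,\tfrac14),\qquad b=(\tfrac12,\tfrac12),\qquad G=\begin{pmatrix}1/2&0\\1&0\end{pmatrix}.
\]
Then $\tau(M_P)\le1/3$ for all $P\in\Pi$. For every $K\ge1$ and $\eta>0$, the iteration $S\leftarrow S-\eta g^{(K)}$ has the following properties.
\begin{enumerate}[leftmargin=1.5em]
\item No run converges to the optimal plan.
\item An open set of initial scores converges to the worst plan.
\item If $\eta$ is small enough, the run from $S=0$ converges to a positive plan with nonzero exact gradient.
\end{enumerate}
\end{theorem}

On the same instance, one-cycle training with a small step converges to the optimum from every start, by Theorem~\ref{thm:global}. Both results are proved in Appendix~\ref{app:restart}.

\subsection{Computational Complexity}

A carried step takes $O(|\Omega|)$ operations and keeps $2n$ numbers between steps. By Theorem~\ref{thm:training}, some iterate has $\|\nabla L\|_2\le\delta$ within $O(N^5(1+\Delta)\delta^{-2})$ cycles in total, after the initial balancing. That balancing is explicit for zero initial scores: take $v_0=\log b$ on a dense mask, and $v_0=0$ on a regular mask with uniform marginals. In comparison, a restarted doubly stochastic layer on a connected mask needs depth of order $1/\delta$ in a single step to guarantee bias $\delta$ for all scores.

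\section{Limitations and Conclusion}

\paragraph{Limitations.}
The powers of $N$ are not optimized, and the resulting step sizes are conservative. We report no experiments. Theorem~\ref{thm:training}(2) samples the loss but not the scores, so it does not cover attention on a fresh input at every step. In Theorem~\ref{thm:global}, the vertex condition is only shown to be sufficient, and the time spent near suboptimal vertices is not bounded.

\paragraph{Conclusion.}
Support topology determines how quickly a restarted backward pass converges, but it does not make any fixed depth safe. With a carried adjoint, one cycle per step attains the exact-gradient training rates on every strictly feasible mask. In this setting, masks and marginals do not have to be designed for gradient mixing.

\appendix

\section{Proofs for Section~\ref{sec:calculus}}
\label{app:calculus}

\begin{proof}[Proof of Lemma~\ref{lem:flows}]
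View a matrix $f$ as a flow of size $|f_{ij}|$, directed from row $i$ to column $j$ if $f_{ij}>0$ and in reverse if $f_{ij}<0$.

(1) Put $A=T_QZ$. The flow $Q\odot A$ is a circulation, so every edge with $A_e\ne0$ lies on a directed simple cycle, of length at most $2n$. The sum of $|A|$ on this cycle is the alternating sum of $A$. This equals the alternating sum of $Z$, since $Z-A$ is additive. Hence $|A_e|\le2n\|Z\|_\infty$. Also $\|Q\odot A\|_1\le\|A\|_{L^2(Q)}\le\|Z\|_\infty$, and the same argument applies to $J_Q$.

(2) Let $f$ have the signs of $x_i+y_j$. The function equal to $x$ on rows and $-y$ on columns strictly decreases along the flow, so the flow is acyclic. It decomposes into paths between columns, of total weight $\frac12\|\col f\|_1$. Each path has at most $2n$ edges.

(3) Since $H_QZ$ is orthogonal to additive matrices, $\ip{Z'}{H_QZ}=\sum Q\,(T_{Q'}Z')(T_QZ)$. In the same way, $\ip{H_{Q'}Z'}{Z}=\sum Q'\,(T_{Q'}Z')(T_QZ)$. Subtract, and use (1) for the bound. For $J$, replace additive matrices by row functions.
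\end{proof}

\section{Proofs for Section~\ref{sec:tracking}}
\label{app:tracking}

\begin{proof}[Proof of Lemma~\ref{lem:invariant}]
The zero-sum condition is preserved because $M_Q\one=\one$. Fix $I$, and put
\[
c=\col Q,\qquad \phi=R_Q\one_I,\qquad \chi=M_Q\one_I=C_Q^\top\phi\in[0,1]^n .
\]
Let $t$ be uniform on $[0,1]$ and set $Y=b(\{j:\chi_j>t\})$, with mean $\bar Y=\ip b\chi$. Averaging the constraints of $\cK(\lambda)$ over these level sets gives
\begin{equation}
\label{eq:level}
(M_Q^\top\mu)(I)=\ip\mu\chi\le\lambda\,\mathbb E[Y(1-Y)]=\lambda\bigl(\bar Y(1-\bar Y)-\operatorname{Var}Y\bigr).
\end{equation}
The indicators of the events $\chi_j>t$ have nonnegative covariances, and $b_j^2\ge\frac5{6N}c_j$. Therefore
\[
\operatorname{Var}Y\ge\sum_jb_j^2\chi_j(1-\chi_j)\ge\frac5{6N}\sum_jc_j\chi_j(1-\chi_j)\ge\frac5{6N}\cut_Q(I).
\]
The last step is Jensen's inequality, $\chi_j(1-\chi_j)\ge\sum_i(C_Q)_{ij}\phi_i(1-\phi_i)$. Next,
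\[
\sum_{j\in I}c_j(1-\chi_j)=\sum_{j\notin I}c_j\chi_j=\cut_Q(I).
\]
It follows that $\bar Y-b(I)=\ip{b-c}{\chi-\one_I}$, which is at most $\frac2{6N}\cut_Q(I)$ in absolute value. Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$, \eqref{eq:level} yields
\[
(M_Q^\top\mu)(I)\le\lambda\,b(I)(1-b(I))-\frac\lambda{2N}\cut_Q(I).
\]
Adding $\xi(I)$ finishes the proof.
\end{proof}

For the rest of this appendix, write $h_k=S_{k+1}-S_k$, $r_k=c_k-b$, and $\rho_k=\col g_k$. The matrices $P_k-P_k^\star$ and $g_k-H_{P_k}G_k$ have zero row sums and additive sign patterns. Lemma~\ref{lem:flows} therefore gives
\begin{equation}
\label{eq:errors}
\|P_k-P_k^\star\|_1\le N\|r_k\|_1,\qquad
\|g_k-g_k^\star\|_1\le e_k:=N\|\rho_k\|_1+4N^3\|r_k\|_1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tracking}(1)]
Put $\lambda=6Ns\le1/(7N)$. We show by induction that $r_k\in\cK(\lambda)$, starting from $r_0=0$.

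Let $Q=P_k\diag(b/c_k)$ and $a'=Q\one$. Then $\col Q=b$ and $C_Q=C_{P_k}$, so $a-a'=C_Qr_k$. Also $P[S_k+v_{k+1}]=\diag(a)R_Q$ and $R_Q^\top a'=b$. Hence
\begin{equation}
\label{eq:residual}
\col P[S_k+v_{k+1}]-b=R_Q^\top(a-a')=M_Q^\top r_k .
\end{equation}
Thus $r_{k+1}=M_Q^\top r_k+\xi$, where $\xi$ is the change in column sums caused by adding $h_k$ to the logits. In row $i$, this multiplies the odds of a set $I$ by at most $e^{2s}$. So it raises the probability $\phi_i$ by at most $(e^{2s}-1)\phi_i(1-\phi_i)$. The induction hypothesis gives $a_i\le(1+\lambda)a_i'$, and so
\[
\xi(I)\le(1+\lambda)(e^{2s}-1)\cut_Q(I)\le3s\cut_Q(I).
\]
Lemma~\ref{lem:invariant} gives $r_{k+1}\in\cK(\lambda)$. With \eqref{eq:errors}, this proves the first two bounds.

It also gives $\|b/c_k-\one\|_\infty\le1/(7N-1)\le1/(6N)$, so Lemma~\ref{lem:invariant} applies to $P_k$. The source in \eqref{eq:recurrence} has zero sum and satisfies
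\[
(\col J_{P_k}G_k)(I)=\sum_ia_i\operatorname{Cov}_i(\one_I,G_k)\le2\cut_{P_k}(I).
\]
Here the covariance is taken under row $i$ of $R_{P_k}$, and it equals $\phi_i(1-\phi_i)$ times a difference of two conditional means of $G_k$. Hence $\mu_k\in\cK(4N)$ for all $k$. In particular,
\begin{equation}
\label{eq:bounded}
\|\mu_k/c_l\|_\infty\le5N\quad\text{for all }k,l.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tracking}(2)]
\emph{Forward potential.} Define
\[
F(S,v)=\sum_ia_i\log\sum_{j:(i,j)\in\Omega}e^{S_{ij}+v_j}-\ip bv,\qquad
D_k=F(S_k,v_k)-\min_vF(S_k,v).
\]
Then $D_k=\mathrm{KL}(P_k^\star\|P_k)\ge0$ and $D_0=0$. By the inequalities of Jensen and Pinsker,
\[
F(S_k,v_{k+1})-F(S_k,v_k)=\sum_ia_i\log\bigl(R_{P_k}(b/c_k)\bigr)_i-\mathrm{KL}(b\|c_k)\le-\tfrac12\|r_k\|_1^2 .
\]
The function $\min_vF(\cdot,v)$ is convex with gradient $P^\star$. The second derivative of $F(\cdot,v)$ in a direction $h$ is at most $\|h\|_\infty^2$. So changing the scores raises the gap by at most
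\[
\ip{P[S_k+v_{k+1}]-P_k^\star}{h_k}+\tfrac12\|h_k\|_\infty^2\le N\|r_k\|_1\|h_k\|_\infty+\tfrac12\|h_k\|_\infty^2,
\]
by \eqref{eq:residual} and Lemma~\ref{lem:flows}(2). Therefore
\begin{equation}
\label{eq:D}
D_{k+1}\le D_k-\tfrac14\|r_k\|_1^2+\tfrac32N^2\|h_k\|_\infty^2 .
\end{equation}

\emph{Backward potential.} For matrices $X,Z$, put $P=P[X]$, $B=T_P^rZ$ and $A=T_PZ$. Define
\[
\cE(X,Z)=\ip Z{(J_P-H_P)Z}=\sum P(B^2-A^2)=\sum P(B-A)^2,\qquad
u(X,Z)=\|P\odot(B-A)\|_1 .
\]
Let $X_k=S_k+v_k$, $Z_k=G_k-\mu_k/c_k$, and $E_k=\cE(X_k,Z_k)$. Then $E_k\ge0$ and $E_0\le1$.

First replace $Z_k$ by $Z_k'=Z_k-\rho_k/c_k=G_k-\mu_{k+1}/c_k$. This leaves $A$ unchanged. It subtracts from $B$ its column means $\rho_k/c_k$ and then recenters the rows. Both operations are orthogonal projections in $L^2(P_k)$, so
\begin{equation}
\label{eq:Edrop}
\cE(X_k,Z_k')\le E_k-\sum_j\rho_{k,j}^2/c_{k,j}\le E_k-\|\rho_k\|_1^2 .
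\end{equation}
Moreover $\col J_{P_k}Z_k'=M_{P_k}^\top\rho_k$, so Lemma~\ref{lem:flows}(2) gives $u(X_k,Z_k')\le N\|\rho_k\|_1$.

Now move linearly from $(X_k,Z_k')$ to $(X_{k+1},Z_{k+1})$ in unit time, and put $\sigma=N\|\dot X\|_\infty+\|\dot Z\|_\infty$. Along this segment $|\dot P|\le2\|\dot X\|_\infty P$. By \eqref{eq:bounded}, $\|Z\|_\infty\le6N$, and so $\|B\|_\infty\le12N$. Up to a column function, $Z$ is a convex combination of $G_k$ and $G_{k+1}$, so $\|A\|_\infty\le2N$. Lemma~\ref{lem:flows}(3) gives
\[
|\dot\cE|=\Bigl|\sum\dot P\,(B-A)(B+A)+2\sum P\,(B-A)\dot Z\Bigr|\lesssim\sigma u .
\]
The same lemma and Cauchy--Schwarz in $L^2(P)$ show that $J_PZ$ and $H_PZ$ each move in $\ell^1$ at speed at most $2\|\dot X\|_\infty\|Z\|_\infty+\|\dot Z\|_\infty\lesssim\sigma$. Hence $u\lesssim N\|\rho_k\|_1+\sigma$ on the whole segment. With \eqref{eq:Edrop},
\[
E_{k+1}\le E_k-\tfrac12\|\rho_k\|_1^2+O(N^2\sigma^2).
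\]
It remains to bound $\sigma$. We have $\dot X=h_k-\log(c_k/b)$, so part (1) gives $\|\dot X\|_\infty\le\min\{1,\|h_k\|_\infty+2N\|r_k\|_1\}$. Also
\[
\dot Z=G_{k+1}-G_k-\frac{\mu_{k+1}}{c_{k+1}}\odot\Bigl(\one-\frac{c_{k+1}}{c_k}\Bigr),\qquad
\|\log(c_{k+1}/c_k)\|_\infty\le2\|\dot X\|_\infty .
\]
Thus $\sigma\lesssim N\|h_k\|_\infty+N^2\|r_k\|_1+\|G_{k+1}-G_k\|_\infty$.

\emph{Combination.} Put $\Phi_k=4N^2E_k+\kappa_1N^8D_k$ for a large absolute constant $\kappa_1$. The decrease in \eqref{eq:D} absorbs all terms in $\|r_k\|_1^2$, and we obtain
\begin{equation}
\label{eq:Phi}
\Phi_{k+1}\le\Phi_k-e_k^2+O\bigl(N^{10}\|h_k\|_\infty^2+N^4\|G_{k+1}-G_k\|_\infty^2\bigr),\qquad \Phi_0\le4N^2 .
\end{equation}
Outputs up to time $T$ do not depend on later inputs, so we may take $(S_{T+1},G_{T+1})=(S_T,G_T)$. Summing \eqref{eq:D} and \eqref{eq:Phi} gives
\begin{equation}
\label{eq:sums}
\sum_{k\le T}\|r_k\|_1^2\le6N^2\cV_T(S),\qquad
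\sum_{k\le T}e_k^2\lesssim N^2+N^{10}\cV_T(S)+N^4\cV_T(G).
\end{equation}
Now apply \eqref{eq:errors}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tracking}(3)]
Run \eqref{eq:backward} a second time with $U_k$ in place of $G_k$. Denote the results by $\tilde\mu_k,\tilde g_k,\tilde\rho_k,\tilde e_k$, and put $\psi_k=\tilde\mu_k/c_k$. Writing $U_k=(U_k-\psi_k)+\psi_k$ and using the symmetry of $J_{P_k}$,
\[
\ip{U_k}{g_k}=\ip{\tilde g_k}{G_k}-\ip{\tilde\rho_k}{\mu_k/c_k}+\ip{\psi_k}{\mu_{k+1}-\mu_k}.
\]
By \eqref{eq:errors}, the first term is within $\tilde e_k$ of $\ip{H_{P_k^\star}U_k}{G_k}=\ip{U_k}{g_k^\star}$. By \eqref{eq:bounded}, the second is $O(\tilde e_k)$. The third terms sum to
\[
\ip{\psi_T}{\mu_T}-\sum_{k<T}\ip{\psi_{k+1}-\psi_k}{\mu_{k+1}},\qquad\text{where}\quad
\psi_{k+1}-\psi_k=\frac{\tilde\rho_k+\psi_{k+1}\odot(r_k-r_{k+1})}{c_k}.
\]
Again by \eqref{eq:bounded}, the boundary term is $O(N^2)$ and the $k$th summand is $O(\tilde e_k+\tilde e_{k+1})$. The total error is therefore $O(N^2+\sum_{k\le T}\tilde e_k)$. Apply Cauchy--Schwarz and \eqref{eq:sums}.
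\end{proof}

\section{Proofs for Section~\ref{sec:training}}
\label{app:training}

\begin{proof}[Proof of Theorem~\ref{thm:training}]
By Lemma~\ref{lem:flows}, $P^\star$ is $1$-Lipschitz from $\ell^\infty$ to $\ell^1$, $\|\nabla L\|_2\le2$, and $\nabla L$ is $\Lambda$-Lipschitz with $\Lambda\lesssim N^2$. Take $s=6N\eta$, which is at most $1/(42N^2)$ for small $\kappa$. If the score increments before time $k$ are at most $s$, then \eqref{eq:bounded} gives $\|d_k\|_2\le2+5N\le6N$, so the next increment is at most $s$. Hence Theorem~\ref{thm:tracking} applies to the whole run.

(1) We have $\|d_k-\nabla L(\theta_k)\|_2\le\|g_k-g_k^\star\|_1+2\|P_k-P_k^\star\|_1$. Also $\|S_{k+1}-S_k\|_\infty\le\eta\|d_k\|_2$ and
\[
\|G_{k+1}-G_k\|_\infty\le2\eta\|d_k\|_2+\|P_k-P_k^\star\|_1+\|P_{k+1}-P_{k+1}^\star\|_1 .
\]
The first bound of Theorem~\ref{thm:tracking}(2) gives $\cV_T(G)\lesssim N^4\eta^2\sum_{k<T}\|d_k\|_2^2$. The second then gives
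\begin{equation}
\label{eq:direction}
\sum_{k<T}\|d_k-\nabla L(\theta_k)\|_2^2\lesssim N^2+N^{10}\eta^2\sum_{k<T}\|d_k\|_2^2 .
\end{equation}
By smoothness,
\begin{equation}
\label{eq:descent}
\tfrac2\eta\bigl(L(\theta_k)-L(\theta_{k+1})\bigr)\ge\|\nabla L(\theta_k)\|_2^2+(1-\Lambda\eta)\|d_k\|_2^2-\|d_k-\nabla L(\theta_k)\|_2^2 .
\end{equation}
Sum over $k<T$ and insert \eqref{eq:direction}. For $\eta\le\kappa N^{-5}$, the coefficient of $\sum\|d_k\|_2^2$ is at least $\frac12$. Let $T\to\infty$.

(2) Let $d_k^\star$ be the exact gradient of the $k$th sampled objective at $\theta_k$. Its conditional mean given the past is $\nabla L(\theta_k)$. Put $U_k=\frac12DS(\theta_k)\nabla L(\theta_k)$. Then $\|U_k\|_\infty\le1$ and $\|U_{k+1}-U_k\|_\infty\lesssim N^3\eta$. Since $\|P_k-P_k^\star\|_1\lesssim N^3\eta$,
\[
\ip{\nabla L(\theta_k)}{d_k-d_k^\star}=2\ip{U_k}{g_k-g_k^\star}+O(N^3\eta).
\]
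By Theorem~\ref{thm:tracking}(3), these terms sum to $O(N^2\sqrt T+N^6T\eta)$ on every sample path. Now sum the inequality $L(\theta_{k+1})\le L(\theta_k)-\eta\ip{\nabla L(\theta_k)}{d_k}+O(N^4\eta^2)$ and take expectations:
\[
\frac1T\sum_{k<T}\mathbb E\|\nabla L(\theta_k)\|_2^2\le\frac\Delta{\eta T}+O\Bigl(N^6\eta+\frac{N^2}{\sqrt T}\Bigr).
\]
Substitute the value of $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stack}]
Constants here depend on the data listed in the statement, and $\cV_T$ uses the natural norm of each sequence. The backward recursion is linear, so Theorem~\ref{thm:tracking} holds after rescaling for any bound on $\|G_k\|_\infty$.

We first check its hypotheses by induction on $k$. Going from the last layer to the first, part (1) bounds each $g_k^j$ and hence the upstream gradients of earlier layers. So $\|\theta_{k+1}-\theta_k\|_2=O(\eta)$. Going from the first layer to the last, score increments at most $s_j$ give output increments at most $(1+12N_j^2)s_j$. So we may take every $s_j=O(\eta)$, independently of $k$. These are admissible for small $\eta$.

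The exact maps $S\mapsto P^\star(S)$ and $(S,G)\mapsto H_{P^\star(S)}G$ are Lipschitz for bounded $G$. Going forward through the layers, the first bound of part (2) shows that $\cV_T(S^j)$, $\cV_T(P^j)$ and each layer's total squared plan error are $O(\cV_T(\theta))$. Going backward, the second shows that $\cV_T(G^j)$, $\cV_T(g^j)$ and each layer's total squared gradient error are $O(1+\cV_T(\theta))$. These errors reach $d_k$ through Lipschitz maps. Thus \eqref{eq:direction} holds with new constants, and \eqref{eq:descent} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Write $w$ for the projection of $\one_O$. For a dense mask, the support of a vertex is a forest with $E\le m+n-1$ edges and with row and column degrees $d_i,d_j'\ge1$. On $O$,
\[
w_{ij}=\frac{d_i}n+\frac{d_j'}m-\frac E{mn}\ge\frac1{mn}.
\]
For a $d$-regular mask with uniform marginals, $nV$ is a permutation matrix and $w=\frac1d\one_\Omega-nV$, which equals $1/d$ on $O$. This verifies the two cases.

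Assume $\Pi$ is not a point, so that every vertex has $O\ne\emptyset$. In this proof $\|\cdot\|$ is the Euclidean norm. Constants in Steps 1 and 3 depend only on $(\Omega,a,b)$, and these steps fix $\eta_0$. Other constants may depend on the run. Let $\nu$ be the smallest positive entry of any vertex.

\emph{Step 1: $\Phi_k=O(e_k)$ and $e_k\to0$.} Theorem~\ref{thm:training}(1) applies with $\theta=S$. With \eqref{eq:sums}, it shows that $g_k^\star$, $g_k$ and $e_k$ tend to zero. The bounds on $A$ and $B$ in Appendix~\ref{app:tracking} and Lemma~\ref{lem:flows}(2) give $E_k\le14N^2\|\rho_k\|_1$.

To bound $D_k$, put $t=\|P_k-P_k^\star\|_1$. By Theorem~\ref{thm:tracking}(1), $t\le\nu/4$ for small $\eta$. The matrix $\ell=\log(P_k/P_k^\star)$ is additive, so $D_k=-\ip{P'}\ell$ for every $P'\in\Pi$. The set $\{\ell<-1\}$ has $P_k^\star$-mass at most $2t$. In a convex decomposition of $P_k^\star$ into vertices, those that put mass on this set therefore have total weight at most $\frac12$. Discard them and renormalize. This gives a feasible $P'\le2P_k^\star$ that vanishes on $\{\ell<-1\}$. Since $-x\le2(1-e^x)$ on $[-1,0]$,
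\[
D_k\le4\sum_{-1\le\ell_e<0}P^\star_{k,e}(1-e^{\ell_e})\le4t\le4N\|r_k\|_1 .
\]

\emph{Step 2: convergence to a vertex.} The matrices $A_k=T_{P_k^\star}G=g_k^\star/P_k^\star$ are bounded by $2n$ and differ from $G$ by additive matrices. If $(\bar P,\bar A)$ is a limit point of $(P_k^\star,A_k)$, then $\bar A$ vanishes on the support of $\bar P$. So $G$ is constant on the smallest face containing $\bar P$, and genericity makes $\bar P$ a vertex. The increments of $P_k^\star$ tend to zero, so $P_k^\star$ converges to a single vertex $V$. So does $P_k$.

Let $O,w$ belong to $V$, and put $\epsilon_k=\sum_{e\in O}P^\star_{k,e}$ and $\delta_k=\ip G{P_k^\star-V}$. On the support of $V$ we have $A_k=O(\|g_k^\star\|)$. Therefore
\begin{equation}
\label{eq:euler}
\delta_k=\ip{A_k}{P_k^\star-V}=\ip{g_k^\star}{\one_O}+o(\|g_k^\star\|)=\ip{g_k^\star}w+o(\|g_k^\star\|).
\end{equation}
By genericity and compactness, there is $\gamma>0$ such that, for every $k$ and every vertex $V'\ne V$, some edge in the support of $V+V'$ has $|A_{k,e}|\ge\gamma$. In a vertex decomposition of $P_k^\star$, some $V'\ne V$ has weight at least a constant times $\epsilon_k$. For large $k$, the plan $P_k^\star$ is then at least a constant times $\epsilon_k$ on the support of $V+V'$. Hence
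\begin{equation}
\label{eq:errorbound}
\epsilon_k=O(\|g_k^\star\|).
\end{equation}

\emph{Step 3: a Lyapunov function.} By the vertex hypothesis, we can fix $q\in(0,1)$ with $q^2>1-w_e^2/\|w\|^2$ for all vertices and all $e\in O$. Choose $\Gamma$ so large that
\[
x^2-xy+\Gamma y^2-(qx+y)^2/q=(1-q)x^2-3xy+(\Gamma-1/q)y^2
\]
is positive definite. Put $W_k=\delta_k+\eta\Gamma\Phi_k$ and $z_k=q\|g_k^\star\|+e_k$. With $x=\|g_k^\star\|$ and $y=e_k$, smoothness and \eqref{eq:Phi} give, for small $\eta$,
\begin{equation}
\label{eq:W}
W_k-W_{k+1}\ge\eta\bigl(x^2-xy+\Gamma y^2-O(\eta)(x+y)^2\bigr)\ge\eta z_k^2/q .
\end{equation}
By Step 1 we may also require $\eta\Gamma\Phi_k\le\|w\|e_k$, whichever vertex is the limit. Now $W_k\to0$, and $z_k>0$ because $G$ is not additive. So $W_k>0$.

\emph{Step 4: the vertex is optimal.} Suppose $\ip G{V'-V}<0$ for some vertex $V'$. This number equals $\ip{A_k}{V'-V}=\sum_{e\in O}A_{k,e}V'_e+o(1)$. So for each large $k$, some $e\in O$ has $g^\star_{k,e}<0$. Since $w_e>0$, we get $\ip{g_k^\star}w\le\|g_k^\star\|(\|w\|^2-w_e^2)^{1/2}$. By \eqref{eq:euler} and the choice of $q$, for all large $k$,
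\[
W_k\le\|w\|z_k,\qquad \ip{g_k}w\le\|w\|z_k .
\]
Combining these with \eqref{eq:W},
\[
\ip w{S_k-S_{k+1}}\le\eta\|w\|z_k\le q\|w\|^2\,\frac{W_k-W_{k+1}}{W_k}\le q\|w\|^2\log\frac{W_k}{W_{k+1}} .
\]
Summing gives $\ip w{S_k}\ge q\|w\|^2\log W_k-O(1)$. On the other hand, $w$ is a circulation, it is positive on $O$, and $\sum_{e\in O}w_e=\|w\|^2$. Hence
\[
\ip w{S_k}=\ip w{\log P_k^\star}\le\|w\|^2\log\epsilon_k+O(1).
\]
With \eqref{eq:errorbound}, this yields $W_k^q=O(\epsilon_k)=O(z_k)$. By \eqref{eq:W}, $z_k=O\bigl((W_k-W_{k+1})W_k^{-q}\bigr)$, which is summable because $q<1$. Then $S_k$ converges and $V=P^\star(\lim S_k)$ is positive. This contradicts $O\ne\emptyset$.

Finally, \eqref{eq:euler} and Step 1 give $W_k=O(z_k)$ at the optimal vertex as well. By \eqref{eq:W}, $1/W_{k+1}-1/W_k$ is bounded below by a positive constant. So $\delta_k\le W_k=O(1/k)$.
\end{proof}

\section{Proofs for Section~\ref{sec:restart}}
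\label{app:restart}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
For $P\in\Pi$, the kernel $M=M_P$ is self-adjoint in $L^2(b)$ with spectrum in $[0,1]$. Its second eigenvalue $\lambda_2(P)$ is continuous on $\Pi$, and it equals one exactly when the support of $P$ is disconnected.

For positive $P$, the vectors $\mu^{(K)}/b$ converge to some $y$, and $\|y\|_\infty\le4N$ by Theorem~\ref{thm:tracking}(1) with constant inputs. Then $H_PG=J_P(G-y)$ and $\mu^{(K)}/b=y-M^Ky$. So the bias is $J_PM^Ky$, whose column sums are $b\odot(I-M)M^Ky$. By Lemma~\ref{lem:flows}(2),
\[
\|g^{(K)}-H_PG\|_1\le4N^2\max_{0\le\lambda\le\lambda_2(P)}\lambda^K(1-\lambda).
\]
This is at most $4N^2/K$. If all faces have connected support, it is at most $4N^2\varrho^K$ with $\varrho=\max_\Pi\lambda_2<1$.

Otherwise $\lambda_2=1$ somewhere on $\Pi$. By continuity, for each large $K$ some positive plan has $\lambda_2=1-1/K$. Let $G=y$ be a corresponding eigenvector with $\|y\|_\infty=1$. The column sums of the bias have $\ell^1$ norm $K^{-1}(1-1/K)^K\|b\odot y\|_1\ge1/(4NK)$.
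\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
The feasible plans are
\[
P=\begin{pmatrix}\frac12-p&\frac14+p\\[2pt] p&\frac14-p\end{pmatrix},\qquad 0\le p\le\tfrac14,\qquad \ip GP=\tfrac14+\tfrac p2 .
\]
The plan is determined by
\[
x=S_{12}+S_{21}-S_{11}-S_{22}=\log\frac{p(\frac14+p)}{(\frac12-p)(\frac14-p)},
\]
which increases from $-\infty$ to $\infty$ with $p$. Put $\omega_i=P_{i1}P_{i2}/a_i$. Then $\omega_1\ge\frac16$, so $\tau(M_P)=1-4(\omega_1+\omega_2)\le\frac13$.

Let $t_K=2(\mu^{(K)}_1-\mu^{(K)}_2)$. Then $t_0=0$ and
\[
t_{K+1}=t_K+4\bigl(\omega_1(\tfrac12-t_K)+\omega_2(1-t_K)\bigr).
\]
A training step is $x\leftarrow x+\eta\varphi(x)$, where
\[
\varphi=2\bigl(\omega_1(\tfrac12-t_K)-\omega_2(1-t_K)\bigr).
\]
At both endpoints $\omega_1=\frac16$ and $\omega_2=0$, which gives $\frac12-t_K=3^{-K}/2$. Hence $\varphi(x)\to3^{-K}/6>0$ as $x\to\pm\infty$. No run can tend to $-\infty$, and every run that starts at large $x$ tends to $+\infty$. This proves (1) and (2).

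At $x=0$ we have $\omega_1=\frac3{16}$, $\omega_2=\frac1{16}$, and $t_K=\frac58$ for all $K\ge1$. So $\varphi(0)=-\frac3{32}<0$. The function $\varphi$ is a polynomial in $p$ and hence is Lipschitz in $x$. For small $\eta$ the map $x\mapsto x+\eta\varphi(x)$ is increasing, so the run from $0$ decreases to the largest negative zero of $\varphi$. The loss has positive derivative in $x$ there, which proves (3).
\end{proof}

\end{document}
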